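# Short Proofs for Overall Objective Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger, Bernardo and Sun (2015) obtain an overall prior for the multinomial model by giving the parameter of a symmetric Dirichlet distribution its reference prior, and they show by asymptotic expansions that this hyperprior is proper. We prove this in a few lines, without computing the prior: it is enough that the model has finitely many outcomes whose probabilities are rational in the parameter. We also prove their theorem on common reference priors from a single identity, and recover their results on large sparse tables without series expansions.

## 1 Introduction

### 1.1 The problem

A reference prior for a multi-parameter model usually changes with the quantity of interest (Bernardo, 1979; Berger and Bernardo, 1992). Berger, Bernardo and Sun (2015), hereafter BBS, ask how one prior can be chosen for all such quantities. Each of their two preferred methods rests on a mathematical result.

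**(A)** If the Fisher information matrix is diagonal, with entries $f_j(\theta_j)g_j(\boldsymbol\theta_{-j})$, then all orderings of the parameters lead to the reference prior $\prod_j f_j(\theta_j)^{1/2}$ (their Theorem 2.1).

**(B)** In the hierarchical multinomial model, the reference prior for the Dirichlet parameter is proper (their Proposition 4.2).

Only (A) is labelled a theorem in BBS, but it is obtained there by citation. Result (B) is the principal one that they prove themselves, and it is our main target. We give complete proofs of both.

**Example 1.1. Multinomial model.** Let $\mathbf x=(x_1,\dots,x_m)$ be the counts of $n$ observations in $m$ cells, and give the cell probabilities a Dirichlet$(a,\dots,a)$ distribution. Writing $(y)_r=y(y+1)\cdots(y+r-1)$, the marginal model is

$$
p(\mathbf x\mid a)=\frac{n!}{x_1!\cdots x_m!}\;\frac{\prod_{i=1}^m (a)_{x_i}}{(ma)_n},\qquad a>0. \tag{1}
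$$

The hyperprior of BBS is the reference (Jeffreys) prior of this model,

$$
\pi^R(a)\propto\sqrt{I(a)},\qquad I(a)=\sum_{\mathbf x}\frac{\{\partial p(\mathbf x\mid a)/\partial a\}^2}{p(\mathbf x\mid a)}. \tag{2}
$$

We take $m,n\ge2$ throughout, since otherwise (1) does not involve $a$. The likelihood (1) has a positive limit as $a\to\infty$, so there is no posterior unless the prior is integrable at infinity.

### 1.2 Background

#### 1.2.1 Factorized information

Result (A) is due to Datta and Ghosh (1995, 1996); see also Bernardo and Smith (1994) and Sun and Berger (2008). The usual derivation runs the algorithm of Berger and Bernardo (1992) stage by stage, cancelling one $g_j$ at each stage.

#### 1.2.2 Proper Jeffreys priors

The only earlier proof of (B) that we know of is that of BBS. It expresses $I(a)$ through beta-binomial tail probabilities, expands the result at zero, and applies Stirling's formula at infinity, a calculation that is not displayed. At each end the leading terms would make the prior non-integrable, and they must be shown to cancel.

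For logistic regression, Dowty (2014) proves propriety by embedding the model in a cube, bounding an $\ell^2$ norm by an $\ell^1$ norm, and using monotonicity of the coordinates. This is the closest precedent for our argument. The reading of the Jeffreys prior as arc length for $\sqrt p$ is classical (see Kass, 1989).

Rodríguez (2012) and Vicentini and Jermyn (2025) prove propriety for the Ewens model, which corresponds to $m=\infty$, from its explicit information function. Grazian and Robert (2018) bound the Jeffreys prior for mixture weights by that of the complete data, an idea we use in Section 3.2.

### 1.3 The simplifications

For (B), we bound the mass of $\sqrt{I}$ by the total variations of finitely many bounded, piecewise monotone functions. This removes the formula for $I(a)$, both expansions and both cancellations.

For (A), we check that the proposed prior solves the equations defining the reference prior, instead of computing the stages. The gain here is modest. The underlying cancellation is that of Datta and Ghosh, and we claim only a more economical arrangement of it.

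### 1.4 Outline of the paper

Section 2 proves (A) and Section 3.1 proves (B). Sections 3.2 and 3.3, which are not needed for either proof, treat the behavior for large $m$ (Propositions 4.4 and 4.5 of BBS). Section 4 contains closing remarks and a correction.

## 2 Common reference prior

### 2.1 The defining equations

Let $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ range over a product of intervals, with the coordinates listed in order of interest. Write $\boldsymbol\theta_{<j}$, $\boldsymbol\theta_{\le j}$ and $\boldsymbol\theta_{>j}$ for the corresponding subvectors, and $\boldsymbol\theta_{-j}$ for $\boldsymbol\theta$ without $\theta_j$. If $\mathbf I$ is the Fisher information matrix, let $h_j(\boldsymbol\theta)$ be the last diagonal entry of the inverse of the leading $j\times j$ block of $\mathbf I^{-1}$.

On a compact box $C=C_1\times\dots\times C_k$, Berger and Bernardo (1992) define the one-at-a-time reference prior $\pi_C(\boldsymbol\theta)=\prod_j\pi(\theta_j\mid\boldsymbol\theta_{<j})$ by

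$$
\pi(\theta_j\mid\boldsymbol\theta_{<j})\propto\exp\Big\{\tfrac12\,\mathrm E\big[\log h_j(\boldsymbol\theta)\mid\boldsymbol\theta_{\le j}\big]\Big\},\qquad j=k,\dots,1. \tag{3}
$$

The normalization is over $\theta_j\in C_j$, and the expectation is with respect to $\prod_{i>j}\pi(\theta_i\mid\boldsymbol\theta_{<i})$. Each factor is determined by those of larger index, so (3) has at most one solution. The reference prior is the limit of $\pi_C(\boldsymbol\theta)/\pi_C(\boldsymbol\theta^*)$, for a fixed point $\boldsymbol\theta^*$, as $C$ increases to the whole space.

### 2.2 Diagonal information with factorized entries

**Theorem 2.1.** *Let $\mathbf I(\boldsymbol\theta)$ be diagonal with $j$th entry $f_j(\theta_j)g_j(\boldsymbol\theta_{-j})$, where all $f_j$ and $g_j$ are positive. For every ordering of the parameters, the one-at-a-time reference prior is*

$$
\pi^R(\boldsymbol\theta)\propto\prod_{j=1}^k\sqrt{f_j(\theta_j)}.
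$$

*Proof.* Relabelling the coordinates preserves the hypothesis and the conclusion, so we may use the natural order. Since $\mathbf I$ is diagonal, $h_j=f_jg_j$.

Let the $\theta_j$ be independent, with densities proportional to $\sqrt{f_j}$ on $C_j$. Then

$$
\mathrm E[\log h_j\mid\boldsymbol\theta_{\le j}]=\log f_j(\theta_j)+\mathrm E[\log g_j(\boldsymbol\theta_{-j})\mid\boldsymbol\theta_{<j}], \tag{4}
$$

and the last term does not involve $\theta_j$. This distribution therefore solves (3), so it is $\pi_C$. The ratio $\pi_C(\boldsymbol\theta)/\pi_C(\boldsymbol\theta^*)$ is the same for all boxes containing both points, which gives the result. ∎

No smoothness is used. Read in the order $j=k,\dots,1$, the integrals in the proof are exactly those in (3), so the proof applies whenever the reference prior is defined. They are all finite if $\mathbf I$ is continuous, because the $f_j$ and $g_j$ are then continuous and positive on $C$.

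BBS leave the shape of the compact sets implicit. The statement is false if arbitrary compact sets are allowed in place of boxes.

**Example 2.1. Two normal means.** For two independent normal observations with means $\theta_1,\theta_2$ and unit variances, $h_1=h_2=1$. On the set $\{|\theta_1|\le l,\ |\theta_2|\le le^{\theta_1}\}$, each factor in (3) is uniform over its range, and their product is $e^{-\theta_1}/(4l^2)$. These sets increase to $\mathbb R^2$, yet they lead to the prior $e^{-\theta_1}$ and not to a constant.

## 3 Hierarchical prior for the multinomial problem

### 3.1 Propriety

**Theorem 3.1.** *For all $m,n\ge2$, the prior (2) is proper: $0<\int_0^\infty\sqrt{I(a)}\,da<\infty$.*

*Proof.* Put $q_{\mathbf x}(a)=\sqrt{p(\mathbf x\mid a)}$. By (2),

$$
\sqrt{I(a)}=2\Big\{\sum_{\mathbf x}q_{\mathbf x}'(a)^2\Big\}^{1/2}\le2\sum_{\mathbf x}|q_{\mathbf x}'(a)|.
$$

By (1), $p(\mathbf x\mid a)$ is a positive rational function of $a$, so $(0,\infty)$ splits into finitely many intervals on which $q_{\mathbf x}$ is monotone. On each of them $\int|q_{\mathbf x}'|\le1$, because $0\le q_{\mathbf x}\le1$. There are finitely many $\mathbf x$, so $\sqrt I$ is integrable.

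The integral is not zero, because $p((n,0,\dots,0)\mid a)=\prod_{j=0}^{n-1}(a+j)/(ma+j)$ is not constant: its limits at zero and infinity are $m^{-1}$ and $m^{-n}$. ∎

### 3.2 Bounds for the prior

The expansions of BBS also give the orders $O(a^{-1/2})$ at zero and $O(a^{-3/2})$ at infinity, and a third expansion gives the limit as $m\to\infty$. All three follow from one comparison. Let $v=ma$, let $I_m(v)=I(v/m)/m^2$ be the information about $v$, and let

$$
J(v)=\frac1v\sum_{j=1}^{n-1}\frac{j}{(v+j)^2},
$$

which is the information in the Ewens model. Clearly $\sqrt{J(v)}$ is $O(v^{-1/2})$ at zero and $O(v^{-3/2})$ at infinity. Write $r_0$ for the number of nonempty cells.

**Proposition 3.1.** *For all $v>0$,*

$$
J(v)-\frac{n^4}{2mv^2}\le I_m(v)\le J(v).
$$

*Proof.* We generate the data by the urn of Blackwell and MacQueen (1973). Let $B_0,\dots,B_{n-1}$ be independent Bernoulli variables with means $v/(v+j)$, and let $K=\sum_jB_j$. If $B_j=1$, observation $j+1$ goes to a uniformly chosen cell. Otherwise it copies a uniformly chosen earlier observation. A cell holding $N$ of the first $j$ observations thus receives the next with probability $(a+N)/(ma+j)$. Multiplying these probabilities shows that the counts have distribution (1).

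As a function of $v$, the probability of $(B_0,\dots,B_{n-1})$ is proportional to $v^K/(v)_n$, whose logarithmic derivative is $(K-\mathrm EK)/v$. Given the $B_j$, the distribution of $\mathbf x$ does not involve $v$. Differentiating the finite sum over the $B_j$, we find that the score of $\mathbf x$ is $\mathrm E[K-\mathrm EK\mid\mathbf x]/v$. Since $\operatorname{Var}K=v^2J(v)$,

$$
v^2\{J(v)-I_m(v)\}=\operatorname{Var}K-\operatorname{Var}\mathrm E[K\mid\mathbf x]=\mathrm E\big(K-\mathrm E[K\mid\mathbf x]\big)^2.
$$

This is nonnegative, and it is at most $\mathrm E(K-r_0)^2$ because $r_0$ is a function of $\mathbf x$. Finally, $|K-r_0|\le n$, and $K=r_0$ unless two of the uniformly chosen cells coincide, which has probability at most $n^2/(2m)$. ∎

### 3.3 The posterior for large sparse tables

**Proposition 3.2.** *Fix $n$ and the nonzero counts, and let $m\to\infty$. The posterior density of $v$ converges, pointwise and in $L^1$, to the density proportional to*

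$$
\Psi(v)=\frac{v^{r_0}}{(v)_n}\sqrt{J(v)}=\frac{\Gamma(v+1)}{\Gamma(v+n)}\,v^{r_0-3/2}\Big[\sum_{j=1}^{n-1}\frac j{(v+j)^2}\Big]^{1/2}.
$$

*Proof.* By (1), the likelihood is proportional to

$$
L_m(v)=\frac{v^{r_0}}{(v)_n}\prod_{i:\,x_i>0}\ \prod_{j=1}^{x_i-1}\Big(1+\frac v{mj}\Big).
$$

The double product has $n-r_0$ factors, each at most $1+v$ and each tending to 1. As $(v)_n\ge v(1+v)^{n-1}$, we have $L_m\le1$. By Proposition 3.1, $L_m\sqrt{I_m}$ tends to $\Psi$ and is bounded by the integrable function $\sqrt J$. Dominated convergence gives convergence in $L^1$, and hence convergence of the normalizing constants. ∎

When $r_0=1$, $\Psi$ is unbounded at zero, so we take $r_0\ge2$ in studying the mode. The symbol $\approx$ means that the ratio of the two sides tends to 1.

**Proposition 3.3.** *Let $n\to\infty$ with $r_0\ge2$ and $r_0/n\to c<1$. Every mode $\hat v$ of $\Psi$ satisfies*

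$$
\hat v\approx\begin{cases}\dfrac{r_0-3/2}{\log(1+n/r_0)}&\text{if }c=0,\\[2ex] c^*n&\text{if }c>0,\end{cases}
$$

*where $c^*\log(1+1/c^*)=c$. On the scale of $a$, this mode is $\hat v/m$.*

*Proof.* Put $s=r_0-3/2$. Since $\Psi$ vanishes at zero and at infinity, a mode $v$ exists. Setting the derivative of $\log\Psi$ to zero gives

$$
\frac sv=\sum_{j=1}^{n-1}\frac1{v+j}+\frac{\sum_{j=1}^{n-1}j(v+j)^{-3}}{\sum_{j=1}^{n-1}j(v+j)^{-2}}.
$$

The last term is a weighted average of the $1/(v+j)$, so it lies between $1/(v+n)$ and $1/(v+1)$. Let $u=n/(v+1)$ and $\lambda=\log(1+u)=\int_1^{n+1}dt/(v+t)$. Comparing the sum with this integral,

$$
\lambda\le s/v\le\lambda+2u/n.
$$

The function $\varphi(t)=t^{-1}\log(1+t)$ decreases continuously and strictly from 1 to 0. Since $u<n$, it follows that $u/n\le\lambda/\log(1+n)$, and therefore

$$
v\approx s/\lambda. \tag{5}
$$

As $\lambda\le\log(1+n)$, this gives $\varphi(u)=(v\lambda+\lambda)/n\to c$.

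*Case 1: $c>0$.* Then $u\to1/c^*$, so $v=n/u-1\approx c^*n$.

*Case 2: $c=0$.* Then $u$ and $\lambda$ tend to infinity, and by (5)

$$
\frac n{r_0}=u\,\frac{v+1}{r_0}\approx u\,\frac{s+\lambda}{r_0\lambda}.
$$

Once $\lambda\ge3/2$, the last fraction lies between $1/\lambda$ and 1. Hence $\log(1+n/r_0)=\log u+O(\log\lambda)\approx\lambda$, and (5) completes the proof. ∎

## 4 Discussion

The proof of Theorem 3.1 shows that propriety does not depend on the particular form of the Dirichlet-multinomial distribution. Take any one-parameter model on a finite sample space whose probabilities are positive, continuously differentiable, and change direction finitely often. By the same argument, its Jeffreys prior has finite mass. This covers, for instance, Dirichlet$(aw_1,\dots,aw_m)$ priors with fixed positive weights, and finitely many tables that share one value of $a$.

Two propositions of BBS have not appeared above. Their Proposition 4.1 is the explicit formula for $I(a)$, which we did not need.

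Their Proposition 4.3 cannot hold as stated. It asserts that the posterior of $a$ is log-concave under the approximate prior $\pi^*(a)\propto a^{-1/2}(a+n/m)^{-3/2}$ when $r_0\ge3$. Since (1) has a positive limit at infinity, that posterior density $f$ is asymptotic to a multiple of $a^{-2}$. Thus $f(2a)^2/\{f(a)f(3a)\}\to9/16$, whereas log-concavity requires this ratio to be at least 1. This affects their suggestion of adaptive rejection sampling, but none of the results proved here.
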